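\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Null control by a time-varying delay]{Null control of degenerate parabolic equations by a time-varying delay alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ait Benhassi, Fadili and Maniar proved null controllability for a class of
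one-dimensional degenerate parabolic equations with a time-varying delay
$\tau$. We show that their control cost can be zero: the delay term, confined
to the control region, can do the work of the control. For time-independent
potentials, we study the feedback $k(t)y(t-\tau(t),x)$ on an interior interval
and the feedback $k(t)y_x(t-\tau(t),1)$ at the nondegenerate endpoint. The
gain $k$ is scalar, bounded and of act-and-wait type, meaning that all
measurements precede the action. For almost every admissible smooth delay, in
the sense of prevalence, some such gain brings every solution to rest by the
final time if and only if $\tau$ is not concave on the interval where
$t>\tau(t)$. The gain can then be chosen smooth. Its norm must be at least
exponential in the reciprocal of the oscillation of $\tau$. When the feedback
acts on the whole spatial interval, an admissible Lipschitz delay allows
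extinction exactly when it is nonconstant on that time interval.
\end{abstract}
\maketitle

\section{Introduction}
Let $T>0$, $Q=(0,T)\times(0,1)$, and let $\omega=(\alpha,\beta)$ with
$0<\alpha<\beta<1$. Our first object is the degenerate parabolic equation
\begin{equation}\label{sys:internal}
\begin{cases}
y_t=(a(x)y_x)_x+b(x)y+\one_\omega u&\text{in }Q,\\
y(t,0)=y(t,1)=0&\text{in the WD case},\\
(ay_x)(t,0)=y(t,1)=0&\text{in the SD case},\\
y(0,\cdot)=y_0,\quad y=\Theta\text{ on }(-\tau^*,0)\times(0,1),
\end{cases}
\end{equation}
closed by the delayed proportional feedback
\begin{equation}\label{law:internal}
u(t,x)=k(t)\,y(t-\tau(t),x).
\end{equation}
Our second object is the same system with $u=0$ and with the condition
$y(t,1)=0$ replaced by
\begin{equation}\label{law:boundary}
y(t,1)=v(t),\qquad v(t)=k(t)\,y_x(t-\tau(t),1).
\end{equation}
The potential $b\in L^\infty(0,1)$ and the gain $k\in L^\infty(0,T)$ are real,
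and the data $(y_0,\Theta)$ lie in
$M_\tau=L^2(0,1)\times L^2((-\tau^*,0)\times(0,1))$. The coefficient $a$
vanishes at $x=0$, weakly (WD) or strongly (SD); see
Section~\ref{sec:degeneracy}.

\begin{hypothesis}[Admissible delay]\label{hyp:delay}
The delay $\tau$ is Lipschitz on $[0,T]$, with
$0<\tau_*\le\tau\le\tau^*$, and $g(t)=t-\tau(t)$ satisfies
$g'\ge\delta_\tau>0$ almost everywhere. In addition $g(T)>0$, so that
\[
\cT=\{t\in(0,T):g(t)>0\}
\]
is a nonempty open interval.
\end{hypothesis}

This is the hypothesis of Ait Benhassi, Fadili and Maniar \cite{AFM}, with the
requirement $g(T)>0$ added so that the feedback sees more than the history.
Extending work of Ammar-Khodja et al.~\cite{AKBDM}, they consider
\eqref{sys:internal} with an extra term $c(t,x)y(t-\tau(t),x)$ and with $b$
allowed to depend on time. If
\begin{equation}\label{cond:decay}
\lim_{t\to T^-}(T-t)^4\ln\|c(t,\cdot)\|_{L^\infty((0,1)\setminus\overline\omega)}=-\infty,
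\end{equation}
they obtain an open-loop control such that $y(T)=0$ and
$\|u\|_{L^2}\le C_T\|(y_0,\Theta)\|_{M_\tau}$. They also prove a boundary
version. In both cases the delay is a perturbation to be absorbed.

One could improve these theorems by lowering $C_T$, or by giving the control a
simple closed-loop form. We ask how far this can go. Can $C_T$ vanish? Can a
law as simple as \eqref{law:internal} be a null control? The questions are
linked, because \eqref{sys:internal}--\eqref{law:internal} is the
\emph{uncontrolled} equation of \cite{AFM} with $c=k\one_\omega$, and this
coefficient satisfies \eqref{cond:decay}. We answer both positively, and we
show that the limits of the phenomenon depend on the curvature and on the
oscillation of $\tau$.

Winston and Yorke \cite{WY} observed that all solutions of a scalar linear
delay equation may vanish in finite time. For finite-dimensional systems,
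finite-time control by delayed feedback has been developed in
\cite{Ins,Kar,ZMC}, and recently for static output feedback by Zhang and
Fridman \cite{ZF}. The closest parabolic result that we know is due to Casal,
D\'iaz and Vegas \cite{CDV}. They obtain extinction of all solutions with a
constant delay, but their gain is a nonlocal operator in space.

The heat equation can also be stabilized in finite time by time-varying
feedbacks that use the whole state \cite{CN,Xiang} or an observer \cite{SKV}.
The law \eqref{law:boundary} uses one past value of one scalar output. We know
of no earlier example, even for $a\equiv1$, in which a localized law with one
discrete delay and a bounded scalar gain annihilates every solution of a
parabolic equation.

The difficulty is that a localized feedback couples the modes. In terms of the
eigenvalues $\lambda_n$, the single function $k$ must have prescribed moments
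against the doubly indexed family
\begin{equation}\label{eq:enm}
e_{nm}(t)=\exp\bigl(\lambda_nt-\lambda_mg(t)\bigr),\qquad n,m\ge1.
\end{equation}
The classical moment method \cite{FR} does not cover this family. We first
show that a smooth random perturbation of $\tau$ makes $t$ and $g(t)$ behave
like independent variables, with a subexponential loss. We then solve the
moment problem by an iteration of Lebeau--Robbiano type \cite{LR}, in which
convexity of $\tau$ takes the place of dissipation. When $\tau''<0$, the
functions \eqref{eq:enm} instead form approximate identities, and this forces
$k=0$.

\begin{definition}[Gains]\label{def:gains}
A gain is \emph{deadbeat} if the closed-loop solution satisfies $y(T)=0$ for
all $(y_0,\Theta)\in M_\tau$. A \emph{window} is an interval
$I=[t_0,t_1]\subset\cT$ with $g(t_1)<t_0<t_1$. A gain is \emph{act-and-wait}
if it vanishes outside a window.
\end{definition}

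The last term is borrowed from \cite{Ins}. Every compact subinterval of $\cT$
with length in $(0,\tau_*)$ is a window. We write
$\osc_I\tau=\sup_I\tau-\inf_I\tau$. Prevalence, the infinite-dimensional
notion of ``almost every'' from \cite{HSY}, is recalled in
Section~\ref{sec:degeneracy}. We can now state our results.

\begin{theorem}[Distributed feedback]\label{thm:internal}
Assume Hypothesis~\ref{hyp:WD} or~\ref{hyp:SD}. There is a prevalent, hence
dense, set $\cG\subset C^\infty([0,T])$, depending only on $a,b,T$, such that
the following holds for \eqref{sys:internal}--\eqref{law:internal} and every
admissible delay $\tau$.
\begin{enumerate}
\item[(i)] If $\tau\in\cG$ and $\tau''>0$ on a window $I=[t_0,t_1]$, there is
a deadbeat gain $k\in C^\infty([0,T])$ supported in $I$. All solutions then
vanish on $[t_1,T]$.
\item[(ii)] If $\tau$ is concave on $\cT$, with $\tau''<0$ almost everywhere
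there, no act-and-wait gain is deadbeat.
\item[(iii)] If a deadbeat gain vanishes outside a window $I$, then
$\osc_I\tau>0$ and
\begin{equation}\label{eq:gain-bound}
\|k\|_{L^1(0,T)}\ge\kappa\exp\Bigl(\frac{\kappa}{\osc_I\tau}\Bigr),
\end{equation}
where $\kappa>0$ depends only on $a,b,\omega,\tau_*,\tau^*$.
\end{enumerate}
If $g(g(T))\le0$, then \textup{(ii)} and \textup{(iii)} extend to all gains
$k\in L^\infty(0,T)$, with $\cT$ in place of $I$.
\end{theorem}

\begin{theorem}[Boundary feedback]\label{thm:boundary}
Under the same assumptions, and with the same set $\cG$, statements
\textup{(i)--(iii)} hold for the boundary law \eqref{law:boundary}.
\end{theorem}

\begin{corollary}[Almost every delay]\label{cor:dichotomy}
Assume Hypothesis~\ref{hyp:WD} or~\ref{hyp:SD}, and let $\tau\in\cG$ be
admissible. For either feedback law, a deadbeat act-and-wait gain exists if
and only if $\tau$ is not concave on $\cT$.
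\end{corollary}
\begin{proof}
If $\tau$ is not concave on $\cT$, then $\tau''>0$ on some window, and (i)
applies. Elements of $\cG$ satisfy $\tau''\ne0$ almost everywhere, by
Definition~\ref{def:G}. Hence (ii) applies in the other case.
\end{proof}

When the delayed term is not localized, there is a complete answer for all
admissible delays, all horizons and all bounded gains.

\begin{theorem}[Feedback on the whole interval]\label{thm:whole}
Assume Hypothesis~\ref{hyp:WD} or~\ref{hyp:SD}, let $\tau$ be admissible, and
replace $\omega$ by $(0,1)$ in \eqref{sys:internal}--\eqref{law:internal}.
If $\tau$ is not constant on $\cT$, there is a deadbeat act-and-wait gain. If
$\tau\equiv h$ on $\cT$, there is $\kappa=\kappa(a,b,h,T)>0$ such that
\[
\sup_{\|y_0\|=1,\ \Theta=0}\|y(T)\|\ge\kappa
\qquad\text{for every }k\in L^\infty(0,T).
\]
\end{theorem}

\begin{remark}[Examples]\label{rem:examples}
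Take the delay $\tau(t)=h+\varepsilon\sin(2\pi t/T)$ proposed in \cite{AFM},
with $0<\varepsilon<h<T$ and $2\pi\varepsilon<T$. Theorem~\ref{thm:whole}
gives a coefficient $c=c(t)$, vanishing near $T$, for which both the
distributed and the boundary control cost in \cite{AFM} are zero. Since
$\tau''>0$ on $(T/2,T)$, almost every small smooth perturbation of $\tau$
also has distributed cost zero for some $c=k(t)\one_\omega$. On the other
hand, an admissible delay $\tau(t)=h-\varepsilon t^2$ with $\varepsilon>0$ has
no deadbeat act-and-wait gain for either localized law.
\end{remark}

The functional setting is described in Section~\ref{sec:degeneracy}.
Section~\ref{sec:distributed} reduces extinction to a moment problem, studies
that problem, and proves Theorems~\ref{thm:internal} and~\ref{thm:whole}.
Theorem~\ref{thm:boundary} is proved in Section~\ref{sec:boundary}, and the
last section records what is left open.

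The norm and inner product of $L^2(0,1)$ are denoted by $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$. The letter $C$ stands for positive constants
whose value is not fixed.

\section{Degeneracy hypotheses and notation}\label{sec:degeneracy}
The diffusion coefficient is positive on $(0,1]$, vanishes at $0$, and
satisfies
\begin{equation}\label{eq:K}
xa'(x)\le K_aa(x),\qquad 0<x\le1,
\end{equation}
in one of two regimes.

\begin{hypothesis}[Weak degeneracy (WD)]\label{hyp:WD}
$a\in C([0,1])\cap C^1((0,1])$ and $0\le K_a<1$.
\end{hypothesis}

\begin{hypothesis}[Strong degeneracy (SD)]\label{hyp:SD}
$a\in C^1([0,1])$ and $1\le K_a<2$.
\end{hypothesis}

These cover all the diffusion coefficients of \cite{AFM}. The equality
$a(0)=0$ is never used in the WD case, so our proofs also apply to the heat
equation with Dirichlet conditions.

Let $H_a^1$ consist of those $z\in L^2(0,1)\cap AC_{\rm loc}((0,1])$ for which
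$\sqrt a\,z'\in L^2(0,1)$ and $z(1)=0$, with $z(0)=0$ also required in the WD
case. Let $Az=(az')'+bz$ be the self-adjoint operator such that $-A$ has the
closed form $\int_0^1(a|z'|^2-b|z|^2)\,dx$ on $H_a^1$. It carries the boundary
conditions of \eqref{sys:internal}; see \cite{ACF,AFM}.

By \eqref{eq:K}, $a(x)\ge a(1)x^{K_a}\ge a(1)x^2$. For $z\in H_a^1$ we have
\[
|z(x)|^2\le\|\sqrt a\,z'\|^2\int_x^1\frac{dr}{a(r)},
\]
and the right side is integrable on $(0,1)$. The Arzel\`a--Ascoli theorem and
dominated convergence show that $H_a^1$ embeds compactly in $L^2(0,1)$. Thus
there is a real orthonormal basis $(\phi_n)$ with
$-A\phi_n=\lambda_n\phi_n$ and $\lambda_n\uparrow\infty$. Uniqueness for the
Cauchy problem at $x=1$ shows that $\phi_n'(1)\ne0$ and that the eigenvalues
are simple.

Put $b_0=1+\|b\|_\infty$. Replacing $y$ by $e^{-b_0t}y$ replaces $b$ by
$b-b_0$ and $k$ by $e^{-b_0\tau}k$, for both laws. This affects only the
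constants in our statements. We therefore assume $b\le-1$, so that
$\lambda_1\ge1$, and set
\[
\mu_n=\sqrt{\lambda_n},\qquad N(\Lambda)=\#\{n:\lambda_n\le\Lambda\},\qquad
B_{nm}=\int_\omega\phi_n\phi_m\,dx.
\]

\begin{definition}[Random perturbation]\label{def:xi}
Let $\chi_0(s)=\exp(-s^2/(1-s^2))$ for $|s|<1$ and $\chi_0(s)=0$ otherwise.
With independent variables $\sigma_{jl}$, uniform on $[-1,1]$, set
\[
\xi(t)=\sum_{j\ge1}2^{-j^2}\sum_{l\in\mathbb Z}\sigma_{jl}\,\chi_0(2^jt-l).
\]
\end{definition}

Each derivative of $\xi$ has a deterministic bound, so the law of $\xi$ has
compact support in $C^\infty([0,T])$. A Borel subset of this space is
\emph{prevalent} if some compactly supported probability measure gives full
measure to all its translates. We shall prove that
\begin{equation}\label{eq:prevalent}
\mathbb P(\tau_0+\varepsilon\xi\in\cG)=1
\qquad\text{for all }\tau_0\in C^\infty([0,T])\text{ and }\varepsilon>0,
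\end{equation}
which gives both prevalence and density.

\section{Distributed feedback}\label{sec:distributed}
\subsection{Well-posedness and extinction criterion}
The closed-loop system \eqref{sys:internal}--\eqref{law:internal} has a unique
mild solution in $C([0,T];L^2(0,1))$. It is obtained by the method of steps,
as in \cite[Proposition~3.1]{AFM}.

\begin{proposition}[Extinction criterion]\label{prop:criterion}
A gain vanishing outside a window $[t_0,t_1]$ is deadbeat if and only if
\begin{equation}\label{eq:moments}
B_{nm}\int_{\cT}k(t)e_{nm}(t)\,dt=-\delta_{nm},\qquad n,m\ge1.
\end{equation}
In that case all solutions vanish on $[t_1,T]$. If $g(g(T))\le0$, then
\eqref{eq:moments} is necessary for any $k\in L^\infty(0,T)$ to be deadbeat.
\end{proposition}
\begin{proof}
For an act-and-wait gain, $y(s)=e^{sA}y_0$ on $[0,t_0]$, and
$0<g(t)<t_0$ for $t\in[t_0,t_1]$. The solution is therefore independent of
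$\Theta$. If $y_0=\phi_m$, the control is
$k(t)e^{-\lambda_mg(t)}\phi_m$, and Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
e^{\lambda_nt}\langle y(t),\phi_n\rangle
=\delta_{nm}+B_{nm}\int_{\cT}ke_{nm},\qquad t_1\le t\le T.
\end{equation}
The first two assertions follow by linearity and continuity in $y_0$.

Now suppose that $g(g(T))\le0$, and take $\Theta=0$, $y_0=\phi_m$. The
feedback vanishes until time $g^{-1}(0)$, and $0<g(t)\le g^{-1}(0)$ for
$t\in\cT$. Hence the control is
$\one_{\cT}(t)k(t)e^{-\lambda_mg(t)}\phi_m$, and \eqref{eq:duhamel} holds at
$t=T$.
\end{proof}

\subsection{Spectral estimates}
The first two assertions below are of a standard kind. We derive them with the
multiplier $xz'$, used for degenerate wave equations in \cite{ACL}. The third
says that enough modes are coupled by $\one_\omega$.

\begin{lemma}\label{lem:spectral}
There are $\gamma\in(0,1]$ and $C>0$ such that:
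\begin{enumerate}
\item[(a)] $\gamma\le\mu_{n+1}-\mu_n\le C$ for all $n$. In particular,
$\lambda_{n+1}-\lambda_n\ge\gamma$ and $N(\Lambda)\le C\sqrt\Lambda$.
\item[(b)] $C^{-1}\lambda_n\le a\phi_n'^2+\lambda_n\phi_n^2\le C\lambda_n$ on
$[\alpha,1]$, and $B_{nn}\ge C^{-1}$.
\item[(c)] For each $q>0$ there is $R>0$ such that, for every large $m$, some
$n\ne m$ satisfies $|\mu_n-\sqrt q\,\mu_m|\le R$ and $B_{nm}\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\noindent\textbf{Step A: The multiplier inequality.}
Let $z\in D(A)$ be real with $\|z\|=1$, and let $\lambda\ge1$. Put
$f=-(az')'-\lambda z$ and $E=az'^2+\lambda z^2$. On $(0,1]$ one has
\begin{equation}\label{eq:Eprime}
E'=-a'z'^2-2fz',
\end{equation}
so that $(xE)'\ge(1-K_a)az'^2+\lambda z^2-2xfz'$. Integrate over $(r,1)$,
use $rE(r)\ge0$, and let $r\to0$. Since
$\|\sqrt a\,z'\|^2=\lambda+\langle f,z\rangle$ and $x^2\le Ca(x)$, we find
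\begin{equation}\label{eq:multiplier}
a(1)z'(1)^2\ge(2-K_a)\lambda-C\sqrt\lambda\,\|f\|
\qquad\text{if }\|f\|\le\sqrt\lambda.
\end{equation}
Choose $\lambda=\lambda_n$ and a unit vector $z$ in the span of
$\phi_n,\phi_{n+1}$ with $z'(1)=0$. Then \eqref{eq:multiplier} forces
$\|f\|\ge\mu_n/C$, whereas
$\|f\|\le\lambda_{n+1}-\lambda_n+\|b\|_\infty$. This gives the lower bound in
(a) for large $n$, and simplicity gives it for the remaining indices.

\medskip
\noindent\textbf{Step B: Eigenfunctions.}
Take $z=\phi_n$ and $\lambda=\lambda_n$, so that $f=b\phi_n$. By
\eqref{eq:multiplier} and $\phi_n'(1)\ne0$, we have $E(1)\ge\lambda_n/C$ for
all $n$. By \eqref{eq:Eprime}, $|E'|\le CE$ on $[\alpha,1]$, so $E$ is
comparable to $E(1)$ there. Since $\int_0^1E\le2\lambda_n$, the first part of
(b) follows. Fix a real nonzero $\chi\in C_c^\infty(\omega)$. Testing the
eigenvalue equation with $\chi^2\phi_n$ gives
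$\int\chi^2a\phi_n'^2\le C\lambda_nB_{nn}$. Thus
$\lambda_n/C\le\int\chi^2E\le C\lambda_nB_{nn}$, which completes (b).

\medskip
\noindent\textbf{Step C: A wave packet.}
Now let $\chi\in C_c^\infty(0,\beta)$ equal $1$ near $\alpha$. For $\mu\ge1$,
set
\[
z_\mu(x)=\chi(x)\exp\Bigl(i\mu\int_\alpha^xa^{-1/2}\Bigr)
=\sum_n\zeta_n\phi_n(x).
\]
The series converges in $D(A)$. Differentiation gives
$\|(A+\mu^2)z_\mu\|\le C\mu$, that is,
\begin{equation}\label{eq:packet}
\sum_n|\zeta_n|^2(\mu_n-\mu)^2(\mu_n+\mu)^2\le C\mu^2.
\end{equation}
As $\sum|\zeta_n|^2=\|\chi\|^2$, every $\mu\ge1$ lies within a fixed distance
of some $\mu_n$. This completes (a).

Define a continuous functional on $D(A)$ by
$\mathcal W_m(z)=[a(z'\phi_m-z\phi_m')]_\alpha^\beta$. Green's formula and (b)
give
\[
\mathcal W_m(\phi_n)=(\lambda_m-\lambda_n)B_{nm},\qquad
|\mathcal W_m(\phi_n)|\le C(\mu_n+\mu_m).
\]
Take $\mu=\sqrt q\,\mu_m\ge1$, and let constants depend on $q$. By (b),
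\[
|\mathcal W_m(z_\mu)|^2
=a(\alpha)\bigl(\mu^2\phi_m(\alpha)^2+a(\alpha)\phi_m'(\alpha)^2\bigr)
\ge\mu^2/C.
\]
For $R\ge1$, the Cauchy--Schwarz inequality, \eqref{eq:packet} and (a) yield
\[
\sum_{|\mu_n-\mu|>R}|\zeta_n\mathcal W_m(\phi_n)|
\le C\mu\Bigl(\sum_{|\mu_n-\mu|>R}(\mu_n-\mu)^{-2}\Bigr)^{1/2}
\le C\mu R^{-1/2}.
\]
For $R$ large, independently of $m$, this is less than
$|\mathcal W_m(z_\mu)|$. Hence $\mathcal W_m(\phi_n)\ne0$ for some $n$ with
$|\mu_n-\mu|\le R$, which proves (c).
\end{proof}

\subsection{A sampling inequality for almost every delay}
We start from an elementary estimate of Tur\'an type \cite{Tur}.

\begin{lemma}\label{lem:turan}
Let $\Lambda\ge\lambda_1$, $N=N(\Lambda)$, $0<\delta\le1/\Lambda$, and
$C_0=4/\gamma$. If $F(s)=\sum_{n\le N}p_ne^{\lambda_ns}$, then
\[
\max_{n\le N}|p_n|e^{\lambda_ns}
\le(C_0/\delta)^N\max_{0\le l<N}|F(s+l\delta)|,\qquad s\in\mathbb R.
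\]
\end{lemma}
\begin{proof}
The numbers $w_n=e^{\lambda_n\delta}$ lie in $[1,e]$ and are
$\gamma\delta$-separated. Fix $n$ and expand
\[
\prod_{n'\le N,\ n'\ne n}\frac{w-w_{n'}}{w_n-w_{n'}}=\sum_{0\le l<N}c_lw^l.
\]
Then $\sum_l|c_l|\le(C_0/\delta)^{N-1}$ and
$\sum_lc_lF(s+l\delta)=p_ne^{\lambda_ns}$.
\end{proof}

\begin{definition}\label{def:G}
Let $\cG$ be the set of $\tau\in C^\infty([0,T])$ such that $\tau''\ne0$
almost everywhere and the following holds for all sufficiently large
$\Lambda\in\{2^i:i\in\mathbb N\}$. For every closed interval $J\subset[0,T]$
of length $2/\Lambda$ and all real numbers $(p_{nm})_{n,m\le N(\Lambda)}$,
\begin{equation}\label{eq:sampling}
\max_{n,m}\Bigl(|p_{nm}|\max_Je_{nm}\Bigr)
\le e^{\Lambda^{2/3}}\max_J\Bigl|\sum_{n,m}p_{nm}e_{nm}\Bigr|.
\end{equation}
\end{definition}

For fixed $\Lambda$, this is a closed condition on $\tau$. The measure of
$\{\tau''=0\}$ is upper semicontinuous in $\tau$. Therefore $\cG$ is a Borel
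set.

Inequality \eqref{eq:sampling} recovers an exponential sum in two variables
from its values on a smooth curve. That smooth curves can be large in such a
sense is suggested by the nonpluripolar curve of Diederich and Forn\ae ss
\cite{DF}. Our proof uses the familiar probabilistic scheme of a small-ball
estimate followed by a union bound over a net.

\begin{theorem}[Sampling inequality]\label{thm:sampling}
The set $\cG$ satisfies \eqref{eq:prevalent}.
\end{theorem}
\begin{proof}
Let $\tau=\tau_0+\varepsilon\xi$. Constants may depend on $\tau_0$ and
$\varepsilon$, but are deterministic. The zeros of $\chi_0''$ in $(-1,1)$ are
isolated. So, for $t$ outside a countable set, some $\sigma_{1l}$ has a
nonzero coefficient in $\xi''(t)$, and $\mathbb P(\tau''(t)=0)=0$. By Fubini's
theorem, almost surely $\tau''\ne0$ almost everywhere. We turn to
\eqref{eq:sampling}.

\medskip
\noindent\textbf{Step A: Conditioning.}
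Let $\Lambda=2^i$, $N=N(\Lambda)$, $j=4i$ and
$\varepsilon_j=\varepsilon2^{-j^2}$. Take $i$ so large that $N\ge1$ and
$2\varepsilon_j\le1/\Lambda$. Fix an interval
$J=[t_J,t_J+1/\Lambda]\subset[0,T]$ with $\Lambda t_J\in\mathbb Z$. It
contains at least $\Lambda^3$ grid points $s_l=l\Lambda^{-4}$.

Condition on all $\sigma_{j'l}$ with $j'\ne j$. This fixes the function
$\widetilde g$ obtained from $g$ by omitting level $j$ of $\xi$. There is a
deterministic $L$, independent of $i$, such that
\[
|\widetilde g'|\le L,\qquad|g-\widetilde g|\le1/\Lambda,\qquad
g(s_l)=\widetilde g(s_l)-\varepsilon_j\sigma_{jl}.
\]
For $n,m\le N$, the function
\[
\widetilde e_{nm}(t)
=\exp\bigl(\lambda_n(t-t_J)-\lambda_m(g(t)-\widetilde g(t_J))\bigr)
\]
is a positive multiple of $e_{nm}$ and is at most $C_1=e^{L+2}$ on $J$.

\medskip
\noindent\textbf{Step B: A single sum.}
Fix real coefficients with $\max|p_{nm}|=|p_{n_0m_0}|=1$, and put
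\[
P=\sum_{n,m\le N}p_{nm}\widetilde e_{nm},\qquad
F_m(t)=\sum_{n\le N}p_{nm}e^{\lambda_n(t-t_J)}.
\]
Choose $\lfloor\Lambda^3/N\rfloor$ disjoint blocks of $N$ consecutive grid
points in $J$. By Lemma~\ref{lem:turan} with $\delta=\Lambda^{-4}$, each block
contains a point $s_l$ such that $|F_{m_0}(s_l)|\ge(C_0\Lambda^4)^{-N}$. The
choice of these points is not random. At each of them,
\[
P(s_l)=\sum_{m\le N}F_m(s_l)
e^{-\lambda_m(\widetilde g(s_l)-\widetilde g(t_J))}e^{\lambda_ms},
\qquad s=\varepsilon_j\sigma_{jl}.
\]
Apply Lemma~\ref{lem:turan} to this function of $s$, with
$\delta=\varepsilon_j/N$. For every $s\in[0,\delta)$, its modulus at one of
the points $s,s+\delta,\dots,s+(N-1)\delta$ is at least
\[
2\vartheta:=e^{-L}(C_0\Lambda^4)^{-N}(C_0N/\varepsilon_j)^{-N}.
\]
The set of $s\in[0,\varepsilon_j)$ where this lower bound holds thus has
measure at least $\delta$. Consequently $|P(s_l)|\ge2\vartheta$ with
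conditional probability at least $1/(2N)$. The variables $\sigma_{jl}$ are
independent and $N^2\le C\Lambda$. Hence, conditionally,
\begin{equation}\label{eq:smallball}
\mathbb P\Bigl(\max_J|P|<2\vartheta\Bigr)
\le\exp\Bigl(-\frac{\lfloor\Lambda^3/N\rfloor}{2N}\Bigr)
\le e^{-\Lambda^2/C}
\end{equation}
for large $\Lambda$. Note also that
\begin{equation}\label{eq:theta}
\ln(1/\vartheta)\le C\sqrt\Lambda\,\ln^2\Lambda.
\end{equation}

\medskip
\noindent\textbf{Step C: All sums at once.}
Changing each coefficient by at most $\vartheta'=\vartheta/(C_1N^2)$ changes
$P$ by at most $\vartheta$ on $J$. For the maximum norm, the unit sphere of
$\mathbb R^{N^2}$ has a $\vartheta'$-net with at most
\[
(3/\vartheta')^{N^2}\le\exp(C\Lambda^{3/2}\ln^2\Lambda)
\]
points. Apply \eqref{eq:smallball} to each point of the net, remove the
conditioning, and sum over the at most $T\Lambda$ intervals $J$. Outside an
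event of probability at most
\[
T\Lambda\exp\bigl(C\Lambda^{3/2}\ln^2\Lambda-\Lambda^2/C\bigr),
\]
we have $\max_J|P|\ge\vartheta$ for all these $J$ and all normalized
coefficients. By homogeneity, \eqref{eq:sampling} then holds on these
intervals with $C_1/\vartheta$ in place of $e^{\Lambda^{2/3}}$.

Any interval of length $2/\Lambda$ in $[0,T]$ contains one of our intervals,
and each $e_{nm}$ varies on it by a bounded factor. By \eqref{eq:theta},
$C/\vartheta\le e^{\Lambda^{2/3}}$ for large $\Lambda$. The exceptional
probabilities are summable in $i$, so the Borel--Cantelli lemma finishes the
proof.
\end{proof}

\subsection{Solving the moment problem via convexity}
We state the next result for a general family, since it will be used twice.
Let $I=[t_0,t_1]$, $I(r)=[t_0+r,t_1-r]$ and $r_*=|I|/4>0$. Consider a
countable family of convex functions $\varphi_\nu\in C^1(I)$, with weights
$|\nu|\ge1$, such that
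\[
|\varphi_\nu'|\le C|\nu|,\qquad\#\{\nu:|\nu|\le\Lambda\}\le C\Lambda.
\]
Set $e_\nu=e^{\varphi_\nu}$ and $H_\nu(r)=\max_{I(r)}\varphi_\nu$.

\begin{proposition}[Smooth solution of the moment problem]\label{prop:moment}
Assume the following.
\begin{enumerate}
\item[(H1)] For some $\gamma_1>0$, one has
$H_\nu(r)-H_\nu(r')\ge\gamma_1|\nu|(r'-r)$ for all $\nu$ and all
$0\le r\le r'\le r_*$.
\item[(H2)] For all large dyadic $\Lambda$, all closed intervals $J\subset I$
of length $2/\Lambda$, and all real sums
$P=\sum_{|\nu|\le\Lambda}p_\nu e_\nu$,
\[
\|p\|_J:=\max_{|\nu|\le\Lambda}\Bigl(|p_\nu|\max_Je_\nu\Bigr)
\le e^{\Lambda^{2/3}}\max_J|P|.
\]
\end{enumerate}
If the real numbers $d_\nu$ satisfy $|d_\nu|\le Ce^{H_\nu(r_*)}$, there is
$k\in C^\infty(\mathbb R)$, supported in $I$, such that
$\int_Ike_\nu=d_\nu$ for every $\nu$.
\end{proposition}
\begin{proof}
Put $r_j=1/j$. We work with $j\ge j_0$, where $j_0$ is large; in particular
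$r_{j_0}\le r_*$.

\medskip
\noindent\textbf{Step A: Finitely many moments.}
Let $\Lambda=2^j$, and let real numbers $(w_\nu)_{|\nu|\le\Lambda}$ be given.
We claim that there is a smooth $f$, supported in $I(r_j)$, such that
$\int fe_\nu=w_\nu$ for $|\nu|\le\Lambda$ and
\begin{equation}\label{eq:finite}
\|f\|_{C^\ell}\le C_\ell\,e^{(2\ell+3)\Lambda^{2/3}}
\sum_{|\nu|\le\Lambda}|w_\nu|e^{-H_\nu(r_j)}
\qquad\text{for all }\ell\ge0.
\end{equation}
Consider the two subintervals of length $2/\Lambda$ at the ends of $I(r_j)$.
By convexity, each $\varphi_\nu$ attains $H_\nu(r_j)$ on one of them. We split
$(w_\nu)$ into two vectors accordingly, and may thus assume that one of these
intervals, $J$, satisfies $\max_Je_\nu=e^{H_\nu(r_j)}$ whenever $w_\nu\ne0$.

Let $\rho=e^{-2\Lambda^{2/3}}$, and let $\psi_\rho$ be a standard even
mollifier supported in $[-\rho,\rho]$. Let $J'$ be the closed interval
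obtained by shortening $J$ by $\rho$ at each end. Since
$|P'|\le C\Lambda^2\|p\|_J$ on $J$,
\[
\max_J|P|\le\max_{J'}|P*\psi_\rho|+C\rho\Lambda^2\|p\|_J.
\]
For $j_0$ large, (H2) therefore implies
$\|p\|_J\le2e^{\Lambda^{2/3}}\max_{J'}|P*\psi_\rho|$. Hence the functional
$P*\psi_\rho\mapsto\sum p_\nu w_\nu$ is well defined on a subspace of $C(J')$,
with norm at most
\[
2e^{\Lambda^{2/3}}\sum_{|\nu|\le\Lambda}|w_\nu|e^{-H_\nu(r_j)}.
\]
By the Hahn--Banach and Riesz theorems, it is represented by a measure
$\mathfrak m$ on $J'$ whose total variation obeys the same bound. The function
$f=\mathfrak m*\psi_\rho$ is supported in $J$, has the required moments, and
satisfies $\|f\|_{C^\ell}\le C_\ell\rho^{-\ell-1}\|\mathfrak m\|$. This proves
the claim.

\medskip
\noindent\textbf{Step B: Iteration.}
For $j\ge j_0$, let $f_j$ be given by Step A with
\[
w_\nu=d_\nu-\sum_{j_0\le i<j}\int f_ie_\nu,\qquad|\nu|\le2^j.
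\]
Then $f_{j_0}+\dots+f_j$ has moments $d_\nu$ for all $|\nu|\le2^j$. Set
$S_j=1+\sum_{j_0\le i\le j}\|f_i\|_\infty$.

At a step $j>j_0$, we have $w_\nu=0$ for $|\nu|\le2^{j-1}$. The earlier
functions are supported in $I(r_{j-1})$, so the other indices satisfy
$|w_\nu|\le CS_{j-1}e^{H_\nu(r_{j-1})}$. Since $r_{j-1}-r_j\ge j^{-2}$, (H1)
and \eqref{eq:finite} give
\[
\|f_j\|_{C^\ell}\le C_\ell\,2^j
\exp\Bigl((2\ell+3)2^{2j/3}-\frac{\gamma_12^{j-1}}{j^2}\Bigr)S_{j-1}.
\]
For each $\ell$, the factor in front of $S_{j-1}$ is summable in $j$. The case
$\ell=0$ shows that $(S_j)$ is bounded. It follows that $k=\sum_jf_j$
converges in every $C^\ell$. This function is supported in $I$ and has all the
prescribed moments.
\end{proof}

\begin{lemma}[Convexity gives decay]\label{lem:convex}
If $\tau$ is smooth and $\tau''>0$ on $I$, the functions
$\varphi_{nm}(t)=\lambda_nt-\lambda_mg(t)$ are convex on $I$ and satisfy
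\textup{(H1)} with $|(n,m)|=\lambda_n+\lambda_m$.
\end{lemma}
\begin{proof}
For $\lambda,\lambda'\ge0$, the function
$\varphi(t)=\lambda t-\lambda'g(t)$ is convex on $I$. Hence
\[
H(r):=\max_{I(r)}\varphi=\max\{\varphi(t_0+r),\varphi(t_1-r)\}
\]
is convex on $[0,2r_*]$. Let $\bar t$ be the midpoint of $I$. For
$0\le r<r'\le r_*$, comparison of slopes gives
\[
\frac{H(r)-H(r')}{r'-r}\ge\frac{H(r_*)-H(2r_*)}{r_*}
=\frac{\max_\pm\varphi(\bar t\pm r_*)-\varphi(\bar t)}{r_*}.
\]
The right side is continuous and homogeneous of degree one in
$(\lambda,\lambda')$. It is positive when $\lambda'>0$, by strict convexity,
and equals $\lambda$ when $\lambda'=0$. By compactness it is at least
$\gamma_1(\lambda+\lambda')$ for some $\gamma_1>0$.
\end{proof}

\subsection{Obstructions and lower bounds}
The off-diagonal equations in \eqref{eq:moments} exclude delays of negative
curvature. The diagonal ones bound the gain from below.

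\begin{lemma}[Concave delays]\label{lem:concave}
Let $\tau$ be admissible and concave on $\cT$, with $\tau''<0$ almost
everywhere there. If $k\in L^\infty(\cT)$ and $\int_{\cT}ke_{nm}=0$ whenever
$n\ne m$ and $B_{nm}\ne0$, then $k=0$.
\end{lemma}
\begin{proof}
The function $g$ is convex on $\cT$. Almost every $t\in\cT$ is a Lebesgue
point of $k$ at which $g$ has a second-order Taylor expansion with
$g''(t)>0$. Fix such a point, and put
\[
q=g'(t)\ge\delta_\tau,\qquad G(s)=g(t+s)-g(t)-qs.
\]
Constants may now depend on $t$. We have $s^2/C\le G(s)\le Cs^2$ whenever
$t+s\in\cT$. This follows from the expansion for small $s$, and from convexity
and boundedness for the remaining $s$.

For large $m$, choose $n=n(m)$ as in Lemma~\ref{lem:spectral}(c). Then
$\lambda_n-q\lambda_m=\theta_m\mu_m$ with $(\theta_m)$ bounded, and
\[
K_m(s):=\frac{e_{nm}(t+s)}{e_{nm}(t)}
=\exp\bigl(\theta_m\mu_ms-\mu_m^2G(s)\bigr).
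\]
Thus $K_m(s)\le Ce^{-\mu_m^2s^2/C}$, and $K_m\ge1/C$ for $|s|\le1/\mu_m$.
By assumption, $\int_{\cT-t}k(t+s)K_m(s)\,ds=0$. Therefore
\[
|k(t)|\le C\mu_m\int_{\cT-t}|k(t+s)-k(t)|\,e^{-\mu_m^2s^2/C}\,ds.
\]
As $k$ is bounded and $t$ is a Lebesgue point, the right side tends to zero.
\end{proof}

\begin{lemma}[Size of the gain]\label{lem:size}
Let $\tau$ be admissible, let $I\subset(0,T)$ be an interval, and let $(d_n)$
be a bounded real sequence with $d_1\ne0$. If
$\int_Ike^{\lambda_n\tau}=d_n$ for all $n$, then $\osc_I\tau>0$ and
\eqref{eq:gain-bound} holds, with $\kappa$ depending only on
$a,b,\tau_*,\tau^*$ and $(d_n)$.
\end{lemma}
\begin{proof}
Put $h=\sup_I\tau$, $\varepsilon=\osc_I\tau$, and
$F(z)=\int_Ik(t)e^{z(\tau(t)-h)}dt$. Then
\[
F(\lambda_n)=d_ne^{-\lambda_nh},\qquad
|F^{(M)}(z)|\le\varepsilon^M\|k\|_{L^1}\quad(z\ge0,\ M\ge1).
\]
Let $Z=\{\lambda_1,\lambda_{M+1},\dots,\lambda_{2M}\}$. The mean value theorem
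for divided differences gives
\[
\Bigl|\sum_{z\in Z}\frac{F(z)}{\prod_{z'\in Z\setminus\{z\}}(z-z')}\Bigr|
\le\frac{\varepsilon^M\|k\|_{L^1}}{M!}.
\]
By Lemma~\ref{lem:spectral}(a), the term $z=\lambda_1$ has modulus at least
$|d_1|e^{-\lambda_1\tau^*}(CM^2)^{-M}$. The others contribute at most
$CM\gamma^{-M}e^{-\gamma^2M^2\tau_*}$ in total. This is less than half the
preceding bound once $M\ge M_0$. Using $M!\ge(M/e)^M$, we obtain
\[
(C_2\varepsilon M)^M\|k\|_{L^1}\ge1/C,\qquad M\ge M_0,
\]
for a constant $C_2$. In particular, $\varepsilon>0$. Take
$M=\lfloor1/(eC_2\varepsilon)\rfloor$. If $M\ge M_0$, then
$\|k\|_{L^1}\ge e^M/C$, which gives \eqref{eq:gain-bound}. Otherwise
$1/\varepsilon$ is bounded, and it suffices to use
$\|k\|_{L^1}\ge|F(\lambda_1)|\ge|d_1|e^{-\lambda_1\tau^*}$.
\end{proof}

\subsection{Proofs of the distributed results}
\begin{proof}[Proof of Theorem~\ref{thm:internal}]
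The set $\cG$ is prevalent by Theorem~\ref{thm:sampling}.

For (i), apply Proposition~\ref{prop:moment} on $I$ to the family
\eqref{eq:enm}, with weights $\lambda_n+\lambda_m$. The counting bound follows
from Lemma~\ref{lem:spectral}(a), (H1) from Lemma~\ref{lem:convex}, and (H2)
from \eqref{eq:sampling}. The data $d_{nm}=-\delta_{nm}/B_{nn}$ are bounded
by Lemma~\ref{lem:spectral}(b). They satisfy the required growth condition,
because they vanish off the diagonal and $\varphi_{nn}=\lambda_n\tau>0$. We
obtain a smooth solution of \eqref{eq:moments} supported in $I$, and
Proposition~\ref{prop:criterion} gives (i).

For (ii) and (iii), let $k$ be a deadbeat gain, and assume that it is
act-and-wait or that $g(g(T))\le0$. Then \eqref{eq:moments} holds. Under the
assumptions of (ii), Lemma~\ref{lem:concave} gives $k=0$ on $\cT$, which
contradicts the equation with $n=m=1$. Statement (iii) follows from
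Lemma~\ref{lem:size} with $d_n=-1/B_{nn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}]
Proposition~\ref{prop:criterion} remains valid, with $B_{nm}=\delta_{nm}$. An
act-and-wait gain is thus deadbeat exactly when
$\int ke^{\lambda_n\tau}=-1$ for all $n$.

If $\tau$ is not constant on $\cT$, there is a window $[t_0,t_1]$ with
$\tau(t_0)\ne\tau(t_1)$. Let $I'\subset(0,\infty)$ be the closed interval
between these two values. On $I'$, the functions $\varphi_n(s)=\lambda_ns$,
with weights $\lambda_n$, satisfy (H1) with $\gamma_1=1$. They satisfy (H2) by
Lemma~\ref{lem:turan} with $\delta=1/(N\Lambda)$. By
Proposition~\ref{prop:moment}, there is a smooth $f$ supported in $I'$ such
that the oriented integrals satisfy
\[
\int_{\tau(t_0)}^{\tau(t_1)}f(s)e^{\lambda_ns}\,ds=-1,\qquad n\ge1.
\]
The gain $k(t)=\one_{[t_0,t_1]}(t)f(\tau(t))\tau'(t)$ is bounded, and the chain
rule for Lipschitz functions shows that it has the required moments.

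Suppose now that $\tau\equiv h$ on $\cT$, so that $\cT=(h,T)$. For $\Theta=0$
and $y_0=\phi_n$, the solution is $e^{-\lambda_nt}w(t)\phi_n$, where
\[
w=1\ \text{ on }[0,h],\qquad
w'(t)=e^{\lambda_nh}k(t)w(t-h)\ \text{ for }t>h.
\]
Integrating step by step gives $w(T)=\Pi(e^{\lambda_nh})$. Here $\Pi$ is a
polynomial that depends on $k$ but not on $n$, has degree at most
$M=\lfloor T/h\rfloor$, and satisfies $\Pi(0)=1$. Lagrange interpolation at
the distinct points $e^{\lambda_1h},\dots,e^{\lambda_{M+1}h}$ gives
\[
1=\Pi(0)\le C\max_{n\le M+1}e^{-\lambda_nT}|\Pi(e^{\lambda_nh})|,
\]
with $C$ independent of $k$. This is the asserted lower bound.
\end{proof}

\section{Boundary feedback}\label{sec:boundary}
For a Dirichlet control $v$ at $x=1$, we use the solution defined by
transposition. By Green's formula, its coefficients
$y_n=\langle y,\phi_n\rangle$ solve
\begin{equation}\label{eq:boundary-modes}
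y_n'=-\lambda_ny_n-a(1)\phi_n'(1)v(t),\qquad
y_n(0)=\langle y_0,\phi_n\rangle.
\end{equation}

\begin{lemma}\label{lem:boundary}
Let $k$ vanish outside a window $[t_0,t_1]$. The system closed by
\eqref{law:boundary} has a unique solution in $C([0,T];L^2(0,1))$. The gain is
deadbeat if and only if \eqref{eq:moments} holds with $B_{nm}$ replaced by
\[
\widetilde B_{nm}=-a(1)\phi_n'(1)\phi_m'(1).
\]
In that case all solutions vanish on $[t_1,T]$.
\end{lemma}
\begin{proof}
The control is zero outside the window, so $y(s)=e^{sA}y_0$ for $s\le t_0$.
The flux is measured only at times $s\in[g(t_0),g(t_1)]\subset(0,t_0)$. At
those times, $|y_x(s,1)|\le C\|Ae^{sA}y_0\|\le C\|y_0\|$. Thus $v$ is
determined by $y_0$, and $\|v\|_\infty\le C\|k\|_\infty\|y_0\|$.

By Lemma~\ref{lem:spectral}(b), $|\phi_n'(1)|\le C\mu_n$. Hence
\eqref{eq:boundary-modes} gives
\[
\sup_t|y_n(t)|\le|y_n(0)|+C\|v\|_\infty/\mu_n.
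\]
The right side is square summable. Therefore $y\in C([0,T];L^2(0,1))$, and $y$
depends continuously on $y_0$. If $y_0=\phi_m$, then
$v(t)=k(t)e^{-\lambda_mg(t)}\phi_m'(1)$. Integrating
\eqref{eq:boundary-modes} yields \eqref{eq:duhamel} with
$\widetilde B_{nm}$ in place of $B_{nm}$, and the conclusions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
We use Lemmas~\ref{lem:spectral} and~\ref{lem:concave} with any fixed
auxiliary interval $\omega$. All the numbers $\widetilde B_{nm}$ are nonzero,
and $|\widetilde B_{nn}|\ge\lambda_n/C$ by Lemma~\ref{lem:spectral}(b). By
Lemma~\ref{lem:boundary}, an act-and-wait gain is deadbeat exactly when
\[
\int_{\cT}ke_{nm}=-\delta_{nm}/\widetilde B_{nn},\qquad n,m\ge1.
\]
These data are bounded and vanish off the diagonal. So
Proposition~\ref{prop:moment} applies as in the proof of
Theorem~\ref{thm:internal}, and gives (i). Under the assumptions of (ii),
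Lemma~\ref{lem:concave} would force $k=0$, contrary to the diagonal
equations. Finally, (iii) is Lemma~\ref{lem:size} with
$d_n=-1/\widetilde B_{nn}$.
\end{proof}

\section{Conclusion}
Under the hypotheses of \cite{AFM}, the control cost has no positive lower
bound. A delay term supported in the control region can bring every solution
to rest, and so can a boundary feedback built from one delayed flux
measurement. For act-and-wait gains and almost every admissible smooth delay,
concavity of $\tau$ on $\cT$ is the only obstruction. The gain must grow at
least exponentially in $1/\osc_I\tau$ as the delay approaches a constant.

The construction requires a time-independent potential and exact knowledge of
the coefficients and the delay. For the localized laws, it does not decide
whether a given delay outside $\cG$ with $\tau''>0$ admits a deadbeat gain.
Our obstructions for these laws concern act-and-wait gains and, in the
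distributed case, arbitrary gains when $g(g(T))\le0$. We do not know whether
repeated passes through the feedback loop can overcome them on longer
horizons.

\begin{thebibliography}{AKBDM14}
\bibitem[AFM19]{AFM} E. M. Ait Benhassi, M. Fadili, L. Maniar,
\emph{Null controllability of degenerate parabolic equations with a
time-varying delay}, arXiv:1902.01907.
\bibitem[ACF06]{ACF} F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli,
\emph{Carleman estimates for degenerate parabolic operators with applications
to null controllability}, J. Evol. Equ., 6 (2006), 161--204.
\bibitem[ACL17]{ACL} F. Alabau-Boussouira, P. Cannarsa, G. Leugering,
\emph{Control and stabilization of degenerate wave equations}, SIAM J. Control
Optim., 55 (2017), 2052--2087.
\bibitem[AKBDM14]{AKBDM} F. Ammar-Khodja, C. Bouzidi, C. Dupaix, L. Maniar,
\emph{Null controllability of retarded parabolic equations}, Math. Control
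Relat. Fields, 4 (2014), 1--15.
\bibitem[CDV09]{CDV} A. C. Casal, J. I. D\'iaz, J. M. Vegas,
\emph{Finite extinction and null controllability via delayed feedback
non-local actions}, Nonlinear Anal., 71 (2009), doi:10.1016/j.na.2009.03.008.
\bibitem[CN17]{CN} J.-M. Coron, H.-M. Nguyen,
\emph{Null controllability and finite time stabilization for the heat
equations with variable coefficients in space in one dimension via
backstepping approach}, Arch. Ration. Mech. Anal., 225 (2017), 993--1023.
\bibitem[DF82]{DF} K. Diederich, J. E. Forn\ae ss,
\emph{A smooth curve in $\mathbb C^2$ which is not a pluripolar set}, Duke
Math. J., 49 (1982), 931--936.
\bibitem[FR71]{FR} H. O. Fattorini, D. L. Russell,
\emph{Exact controllability theorems for linear parabolic equations in one
space dimension}, Arch. Ration. Mech. Anal., 43 (1971), 272--292.
\bibitem[HSY92]{HSY} B. R. Hunt, T. Sauer, J. A. Yorke,
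\emph{Prevalence: a translation-invariant ``almost every'' on
infinite-dimensional spaces}, Bull. Amer. Math. Soc., 27 (1992), 217--238.
\bibitem[Ins06]{Ins} T. Insperger,
\emph{Act-and-wait concept for continuous-time control systems with feedback
delay}, IEEE Trans. Control Syst. Technol., 14 (2006), 974--977.
\bibitem[Kar06]{Kar} I. Karafyllis,
\emph{Finite-time global stabilization by means of time-varying distributed
delay feedback}, SIAM J. Control Optim., 45 (2006), 320--342.
\bibitem[LR95]{LR} G. Lebeau, L. Robbiano,
\emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial
Differential Equations, 20 (1995), 335--356.
\bibitem[SKV19]{SKV} D. Steeves, M. Krstic, R. Vazquez,
\emph{Prescribed-time $H^1$-stabilization of reaction-diffusion equations by
means of output feedback}, Proc. European Control Conference, 2019.
\bibitem[Tur84]{Tur} P. Tur\'an,
\emph{On a New Method of Analysis and Its Applications}, Wiley, 1984.
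\bibitem[WY69]{WY} E. Winston, J. A. Yorke,
\emph{Linear delay differential equations whose solutions become identically
zero}, Rev. Roumaine Math. Pures Appl., 14 (1969), 885--887.
\bibitem[Xia20]{Xiang} S. Xiang,
\emph{Quantitative rapid and finite time stabilization of the heat equation},
arXiv:2010.04696.
\bibitem[ZF26]{ZF} K.-K. Zhang, E. Fridman,
\emph{Using delays for prescribed-time static output feedback stabilization of
LTI controllable and observable systems}, arXiv:2610.38417.
\bibitem[ZMC22]{ZMC} B. Zhou, W. Michiels, J. Chen,
\emph{Fixed-time stabilization of linear delay systems by smooth periodic
delayed feedback}, IEEE Trans. Automat. Control, 67 (2022), 557--573.
\end{thebibliography}
\end{document}
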